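# No Parallel Solver Improves the Dimension-Free Exponent of FAMA for MPC Unless Every Circuit Can Be Sped Up

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fast alternating minimization algorithm (FAMA) solves a linear model predictive control (MPC) problem in $O(1/\varepsilon)$ iterations, where the primal error $\varepsilon$ is measured relative to the constraint matrix and the multipliers. We ask whether off-line computation can improve this exponent, and admit as a solver any Boolean circuit tailored to the plant. We show that every circuit of size $S$ and depth $D$ is evaluated by the first optimal input of a time-invariant MPC problem with polytopic constraints and quasi-polynomial dimension, at an accuracy with $1/\varepsilon=O(D\log^7S)$. Consequently, for quasi-polynomial size and up to polylogarithmic factors in depth, MPC problems can be solved in parallel time $\varepsilon^{-\alpha}$ if and only if the depth of every circuit can be reduced from $D$ to $D^\alpha$. The infimum of such $\alpha$ is either one or zero. It is one, so that FAMA is optimal, under the unproved assumption that some polynomial-time problem needs polynomial depth on circuits of quasi-polynomial size. Under the same assumption and in the same sense, the factor $\sqrt\kappa$ of the fast gradient method is optimal for bound-constrained quadratic programs.

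## 1. INTRODUCTION

An MPC controller must solve an optimization problem within each sampling period. Its latency is therefore critical, while almost any amount of computation can be spent before the controller is deployed. It is natural to ask how much on-line time this preparation can save.

First-order methods are popular in this setting because their iterations are parallel and their number can be certified. Richter et al. [2012] certify the fast gradient method for input constraints. Pu et al. [2014] treat polytopic and second-order cone constraints with FAMA. They bound the dual gap by $O(1/k^2)$ and the primal error by $O(1/k)$, and reduce the constants by off-line pre-conditioning. More elaborate uses of the off-line phase include metric selection (Giselsson and Boyd [2015]), learned solvers (Oshin et al. [2026], Wu et al. [2026]) and stored solutions (Pan et al. [2026]).

These rates are often called optimal on the basis of oracle lower bounds, see Nemirovsky [1992], Nesterov [2004] and Ouyang and Xu [2021], and Diakonikolas and Guzmán [2019] for parallel queries. Such bounds require the problem to be hidden from the solver, whereas an MPC solver knows its matrices. The classical quadratic hard instances have solutions that are linear in the on-line data, so one pre-computed matrix solves them in a single step.

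Complexity theory does cover solvers that see all the data. Linear programming is P-hard (Dobkin et al. [1979]), even approximately (Serna [1991]). These reductions do not control the multipliers, however, and so do not determine a convergence rate. For example, the usual constraint $z\ge x+y-1$ for an AND gate can double a violation at every layer of a circuit.

In this paper, we give a reduction that preserves the rate up to logarithmic factors. To our knowledge, it yields the first matching lower bound for the accelerated exponent that places no restriction on how the solver accesses the problem. The contributions are:

- **Reduction:** A circuit of size $S$ and depth $D$ is evaluated by solving a polytopic MPC problem of quasi-polynomial dimension to an accuracy with $1/\varepsilon=O(D\log^7S)$ (Theorem 3.7).
- **Equivalence:** For solvers of quasi-polynomial size whose depth depends polylogarithmically on the dimension, improving the exponent of FAMA is equivalent to speeding up all circuits. Computing only the first input is no easier (Theorem 4.1).
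- **Optimality:** Any such improvement would give every polynomial-time problem circuits of quasi-polynomial size and depth $O(n^\delta)$ for all $\delta>0$ (Theorem 4.2). If that is impossible, the primal and dual exponents of FAMA are both optimal (Corollary 4.4).
- **Condition number:** The same conditional conclusion holds for the factor $\sqrt\kappa$ in bound-constrained quadratic programming (Corollary 5.1).

The proof borrows several ideas. The polynomial identities of Section 3.2 come from the sum-check protocol of Lund et al. [1992], applied layer by layer as in Goldwasser et al. [2015]. Tables are stored as unit vectors like the quantum fingerprints of Buhrman et al. [2001]. Repeating a gate whose failure is flagged recalls Knill et al. [2001]. Reductions that preserve parallel time were studied by Condon [1994], and iterating a hypothetical speed-up is a known device, see Lipton and Williams [2013]. The new part is a realization of these operations by linear inequalities with a small constraint matrix, small multipliers and almost no loss of signal.

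## 2. FAMA AND PARALLEL SOLVERS FOR MPC

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the spectral norm, and $e_i$ for coordinate vectors. Inequalities between vectors *and between matrices* are entrywise. Logarithms have base two.

A *circuit* is a Boolean circuit whose gates are arbitrary functions of at most two bits. Its *size* is the number of inputs and gates. Its *depth* is the length of a longest path, and measures parallel time. We write $\operatorname{polylog}\nu$ for $(\log\nu)^{O(1)}$, with constants independent of the instance, and call $2^{\operatorname{polylog}\nu}$ *quasi-polynomial*. P is the class of problems decidable in polynomial time.

### 2.2 Problem and solver model

Consider linear dynamics, polytopic constraints and a strongly convex quadratic cost. Eliminating the states, changing variables and scaling gives the following form, in which $\bar x$ is the initial state and $\mathbf u=(u_0,\dots,u_{N-1})$.

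**Problem 2.1.**
$$\min_{\mathbf u}\ \tfrac12|\mathbf u|^2\quad\text{s.t.}\quad C\mathbf u\ge d+M\bar x,\qquad\text{where }\|C\|\le1 .$$

The multipliers $\lambda^\star$ minimize $\Phi(\lambda)=\frac12|C^T\lambda|^2-(d+M\bar x)^T\lambda$ over $\lambda\ge0$. They satisfy $\mathbf u^\star=C^T\lambda^\star$ and $\Phi(\lambda^\star)=-\frac12|\mathbf u^\star|^2$. Expanding $\Phi$ at $\lambda^\star$ gives
$$\tfrac12|C^T\lambda-\mathbf u^\star|^2\le\Phi(\lambda)-\Phi(\lambda^\star)\qquad\text{for all }\lambda\ge0. \tag{1}$$

We call $\bar x$ *admissible* if the problem is feasible and has a multiplier with $|\lambda^\star|\le1$. This is a choice of units. For an unscaled problem with Hessian $H$ and multiplier bound $R$, an error $\varepsilon$ in Problem 2.1 corresponds to an error $\varepsilon\|CH^{-1/2}\|R$ in the $H$-norm.

**Definition 2.2.** Let $0<\varepsilon\le1$. Let $\nu\ge4$ be an integer bounding $1/\varepsilon$, $|d|$, $\|M\|$ and the dimensions of $C$ and $M$. An *$\varepsilon$-solver* is a circuit that receives any admissible $\bar x$ with $|\bar x|\le\nu$ and at most $\nu$ fractional bits per entry, and returns a fixed-point vector $\hat{\mathbf u}$ with $|\hat{\mathbf u}-\mathbf u^\star|\le\varepsilon$. A *first-input $\varepsilon$-solver* only returns $\hat u_0$ with $|\hat u_0-u_0^\star|\le\varepsilon$.

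*Remark 2.3.* The circuit may depend in any way on $C,d,M,\varepsilon$ and $\nu$, so off-line computation is free. Matrix products, table look-ups and the solution of linear systems have depth polylogarithmic in their size (Borodin et al. [1983]). Up to such factors, an on-line Newton step or a layer of a neural network thus costs as much depth as a gradient step.

### 2.3 FAMA as a solver

FAMA is the accelerated projected gradient method applied to $\Phi$. We use the following standard version, where $\eta_j$ is the rounding error.

**Algorithm 1.** Set $\lambda^0=\hat\lambda^0=0$. For $j=1,\dots,k$, compute
$$\lambda^j=\max\{0,\hat\lambda^{j-1}-\nabla\Phi(\hat\lambda^{j-1})-\eta_j\},\qquad \hat\lambda^j=\lambda^j+\tfrac{j-1}{j+2}(\lambda^j-\lambda^{j-1}).$$
Return $C^T\lambda^k$.

**Lemma 2.4.** Every instance of Problem 2.1 has an $\varepsilon$-solver of size $\nu^{O(1)}$ and depth $\varepsilon^{-1}\operatorname{polylog}\nu$.

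*Proof.* For a convex function with 1-Lipschitz gradient and exact projections, Proposition 2 of Schmidt et al. [2011] states that
$$\Phi(\lambda^j)-\Phi(\lambda^\star)\le\frac{2}{(j+1)^2}\Big(|\lambda^0-\lambda^\star|+2\sum_{i\le j}i|\eta_i|\Big)^2 .$$
Take $k=\lceil8/\varepsilon\rceil$ and $|\eta_i|\le1/(k(k+1))$. Then (1) gives $|C^T\lambda^j-\mathbf u^\star|\le4/(j+1)$ for $j\le k$, which leaves $\varepsilon/2$ for rounding the output.

This estimate also bounds all gradients by $\nu^{O(1)}$. Since clipping is nonexpansive, $|\lambda^{j+1}-\lambda^j|\le|\lambda^j-\lambda^{j-1}|+\nu^{O(1)}$, so the iterates are bounded by $\nu^{O(1)}$. Words of $O(\log\nu)$ bits therefore suffice. Each iteration has polynomial size and polylogarithmic depth. ∎

## 3. MPC PROBLEMS THAT EVALUATE CIRCUITS

Fix a circuit of size $S\ge4$ and depth $1\le D<S$ that computes $\beta:\{0,1\}^n\to\{0,1\}$. Its input is denoted by $\omega$. Set
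$$m=\lceil\log S\rceil,\qquad L=\lceil\log(D+1)\rceil+2 .$$
Let $q$ be the smallest power of four with $q\ge20Lm$, and let $\mathbb K$ be the field with $q$ elements. Then $L\le m+2$ and $q=O(m^2)$.

### 3.1 Encodings and steps

An *encoding* $X$ assigns to every $\omega$ a nonnegative unit vector $X(\omega)$ of fixed dimension. Its *Gram function* is $G_X(\omega,\omega')=\langle X(\omega),X(\omega')\rangle$. The constant scalar encoding is denoted by $1$. For $\theta\in[0,1]$ independent of $\omega$, the encodings
$$X\otimes Y,\qquad X\oplus_\theta Y:=\big(\sqrt\theta\,X,\ \sqrt{1-\theta}\,Y\big)$$
have Gram functions $G_XG_Y$ and $\theta G_X+(1-\theta)G_Y$.

A *table* is a map $\varphi_\omega:I\to\Sigma$ between fixed finite sets that depends on $\omega$. It is encoded by
$$[\varphi](\omega)=|I|^{-1/2}\sum_{i\in I}e_i\otimes e_{\varphi_\omega(i)} .$$
The Gram function of $[\varphi]$ is the fraction of indices on which $\varphi_\omega$ and $\varphi_{\omega'}$ agree. We usually omit $\omega$.

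**Definition 3.1.** A *step* $X\to Y$ consists of an encoding $c$ and real matrices $E,F$, independent of $\omega$, such that
$$X=Ec,\qquad Y=Fc,\qquad E^TE\le F^TF\ \text{(entrywise)},\qquad\|E\|,\|F\|\le q^2. \tag{2}$$

*Remark 3.2.* Each step will become one stage of the MPC problem. By (2), $G_X\le G_Y$, so the distance between the encodings of two inputs never increases. We therefore want to lose only a fraction $O(1/D)$ of it per layer of the circuit. Lemma 3.4 below loses $2/q$, and taking $q\ge D$ would spoil the exponent through the norm bound in (2). Lemma 3.6 resolves this conflict.

**Lemma 3.3.**

(a) If $G_X=G_Y$, then $X\to Y$.

(b) If $X\to Y$, then $X\otimes Z\to Y\otimes Z$ and $X\oplus_\theta Z\to Y\oplus_\theta Z$ for every encoding $Z$. The same holds with the two positions exchanged.

(c) A table with values in $\mathbb K$ can be *erased*: two steps lead from $[\varphi]$ to $1$.

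*Proof.* (a) If $X$ has the smaller dimension, then $Y=VX$ for some $V$ with $V^TV=I$. Take $(E,F,c)=(I,V,X)$. Otherwise $X=VY$, and we take $(V,I,Y)$.

(b) Take $(E\otimes I,\,F\otimes I,\,c\otimes Z)$ and $(\operatorname{diag}(E,I),\,\operatorname{diag}(F,I),\,c\oplus_\theta Z)$, respectively.

(c) Take $E=I$, $c=[\varphi]$ and $F(e_i\otimes e_\sigma)=e_i$. Then $F^TF\ge I$ entrywise and $\|F\|=\sqrt q$. The encoding $Fc$ is constant, so (a) applies. ∎

The next lemma recovers a whole function from its tabulated values and computes with it. Let $\theta_0=1-2/q$.

**Lemma 3.4.** Let $\mathcal G$ be a set of at most $q^4$ maps $\mathbb K\to\Sigma$, any two of which agree in at most two points. Let $\varphi$ be a table on $I\times\mathbb K$ with $\varphi_\omega(i,\cdot)\in\mathcal G$ for all $\omega$ and $i$. Let $\psi$ be a table on $I\times J$ of the form
$$\psi_\omega(i,j)=\Psi\big(i,j,\varphi_\omega(i,\cdot)\big),$$
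where $\Psi$ is a fixed map on $I\times J\times\mathcal G$. Then two steps lead from $[\varphi]$ to $[\psi]\oplus_{\theta_0}1$.

*Proof.* Index the columns of $E$ and $F$ by $(i,g)\in I\times\mathcal G$, and define them as
$$E_{i,g}=e_i\otimes q^{-1/2}\sum_{r\in\mathbb K}e_r\otimes e_{g(r)},$$
$$F_{i,g}=\Big(\sqrt{\theta_0}\;e_i\otimes|J|^{-1/2}\sum_{j\in J}e_j\otimes e_{\Psi(i,j,g)},\ \ \sqrt{1-\theta_0}\;e_i\Big).$$
All columns are unit vectors, and columns with different $i$ are orthogonal. Hence $\|E\|,\|F\|\le|\mathcal G|^{1/2}\le q^2$. For $g\ne g'$,
$$\langle E_{i,g},E_{i,g'}\rangle\le2/q=1-\theta_0\le\langle F_{i,g},F_{i,g'}\rangle ,$$
so $E^TE\le F^TF$.

Let $c$ encode the table $i\mapsto\varphi(i,\cdot)\in\mathcal G$. Then $Ec=[\varphi]$ and $Fc=[\psi]\oplus_{\theta_0}Z$ with $Z$ constant. Lemma 3.3(a) replaces $Z$ by $1$. ∎

We write $X\Rightarrow_\theta Y$ if a chain of steps leads from $X$ to $Y\oplus_\theta1$. Two rules follow from Lemma 3.3.

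- *Composition.* If $X\Rightarrow_\theta Y$ and $Y\Rightarrow_{\theta'}Z$, then $X\Rightarrow_{\theta\theta'}Z$ with one additional step. Run the second chain in the first summand, and merge the two constant summands by (a).
- *Idle factors.* Let $X\Rightarrow_\theta Y$, and let $Z$ be a tensor product of $O(L)$ encodings of $\mathbb K$-valued tables. Then $X\otimes Z\Rightarrow_\theta Y\otimes Z$ with $O(L)$ additional steps. Indeed, (b) and (a) lead to $(Y\otimes Z)\oplus_\theta Z$, and we erase the second summand factor by factor.

### 3.2 Evaluating one layer

Consider bits $h_y$, indexed by $y\in\{0,1\}^m$ and depending on $\omega$. A *layer* maps them to
$$h'_y=g_y\big(h_{\ell(y)},h_{\ell'(y)}\big),$$
where the wiring $\ell,\ell'$ and the gates $g_y$ are fixed. We write each $g_y$ as a polynomial over $\mathbb K$ of degree at most one in each argument.

Let $\chi_y$ be the multilinear polynomial that equals one at $y$ and zero elsewhere on $\{0,1\}^m$. The polynomials
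$$f=\sum_yh_y\chi_y,\qquad f'=\sum_yh'_y\chi_y$$
are tables $\mathbb K^m\to\mathbb K$. In this subsection, $X=[f]$ and $Y=[f']$.

**Lemma 3.5.** There are chains of $O(m)$ steps showing
$$X\Rightarrow_{\theta_0^{m}}X\otimes X\qquad\text{and}\qquad X\otimes X\Rightarrow_{\theta_0^{2m+1}}Y.$$
Their matrices have dimensions $q^{O(m)}$.

*Proof.* For $j=0,\dots,m$, define a table with values in $\mathbb K^2$ by
$$\varphi_j(a_{\le j},b_{\le j},r_{>j})=\big(f(a_{\le j},r_{>j}),\ f(b_{\le j},r_{>j})\big),$$
where $a_{\le j}=(a_1,\dots,a_j)$ and $r_{>j}=(r_{j+1},\dots,r_m)$. The Gram functions of $[\varphi_0]$ and $[\varphi_m]$ are those of $X$ and $X\otimes X$.

As a function of $r_j$, the table $\varphi_{j-1}$ is a pair $(g_1,g_2)$ of affine maps. There are $q^4$ such pairs, and two distinct pairs agree in at most one point. Moreover, $\varphi_j=(g_1(a_j),g_2(b_j))$. Lemma 3.4, with $(a_j,b_j)$ as the index in $J$, gives $[\varphi_{j-1}]\Rightarrow_{\theta_0}[\varphi_j]$. Composition proves the first claim.

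For the second claim, define for $z,a,b\in\mathbb K^m$
$$P(z,a,b)=\sum_y\chi_y(z)\,\chi_{\ell(y)}(a)\,\chi_{\ell'(y)}(b)\,g_y\big(f(a),f(b)\big).$$
This polynomial has degree at most two in each of the $2m$ coordinates of $(a,b)$. Its sum over $(a,b)\in\{0,1\}^{2m}$ is $f'(z)$. For $j=0,\dots,2m$, set
$$\psi_j(z,r_1,\dots,r_j)=\sum_{\xi\in\{0,1\}^{2m-j}}P(z,r_1,\dots,r_j,\xi),$$
so that $\psi_{2m}=P$ and $\psi_0=f'$.

The value $P(z,a,b)$ is a fixed function of $z,a,b$ and $\varphi_m(a,b)$. Apply Lemma 3.4 to the affine dependence of $\varphi_m$ on $b_m$, with $(z,b_m)$ as the index in $J$. This gives $[\varphi_m]\Rightarrow_{\theta_0}[\psi_{2m}]$.

Finally, $\psi_j$ is a polynomial $g$ of degree at most two in $r_j$, and $\psi_{j-1}=g(0)+g(1)$. There are $q^3$ such polynomials, and two of them agree in at most two points. Lemma 3.4, with $J$ a single point, gives $[\psi_j]\Rightarrow_{\theta_0}[\psi_{j-1}]$. Composition proves the second claim. All tables used have at most $3m$ arguments, which bounds the dimensions. ∎

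Since $X$ can be copied, one successful attempt can restore a whole stock of copies. This makes the loss exponentially small without increasing $q$.

**Lemma 3.6.** There is a chain of $O(m^3)$ steps, with matrices of dimensions $q^{O(Lm)}$, showing $X^{\otimes L}\Rightarrow_\tau Y^{\otimes L}$ for some $\tau\ge1-2^{-L}$.

*Proof.* Starting from one factor $X$, apply the first chain of Lemma 3.5 $2L-1$ times to obtain $2L$ factors. Then apply the second chain to each of $L$ pairs. By the two rules above,
$$X\Rightarrow_\theta Y^{\otimes L},\qquad\theta\ge\theta_0^{5Lm}\ge1-10Lm/q\ge\tfrac12, \tag{3}$$
in $O(L(m+L))=O(m^2)$ steps.

For $j=0,\dots,L$, let $\tau_j=1-(1-\theta)^j$ and
$$Z_j=Y^{\otimes L}\oplus_{\tau_j}X^{\otimes(L-j)}.$$
Then $Z_0$ has the Gram function of $X^{\otimes L}$, and $Z_L=Y^{\otimes L}\oplus_{\tau_L}1$ with $\tau_L\ge1-2^{-L}$. It remains to pass from $Z_j$ to $Z_{j+1}$ in $O(m^2)$ steps.

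Write the second summand of $Z_j$ as $X\otimes W$, where $W=X^{\otimes(L-j-1)}$. Running (3) on its first factor turns this summand into $(Y^{\otimes L}\otimes W)\oplus_\theta W$. Erase $W$ in the first of these two parts and keep it in the second. The whole encoding now has the Gram function
$$\tau_jG_Y^L+(1-\tau_j)\big(\theta G_Y^L+(1-\theta)G_W\big)=G_{Z_{j+1}},$$
and Lemma 3.3(a) leads to $Z_{j+1}$.

Summands are merged after every composition. Hence every encoding that occurs, including those called $c$, consists of a bounded number of summands, each with $O(L)$ tensor factors of dimension $q^{O(m)}$. ∎

### 3.3 The reduction

**Theorem 3.7.** Let $\beta$ be computed by a circuit of size $S\ge4$ and depth $D\ge1$. There are a time-invariant MPC problem of the form of Problem 2.1, parameters $\varepsilon,\nu$ as in Definition 2.2, and initial states $\bar x(\omega)$ with the following properties.

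(a) $1/\varepsilon=O(D\log^7S)$ and $\log\nu=O(\log(2D)\log S\log\log S)$.

(b) Each $\bar x(\omega)$ is admissible, is a valid solver input, and gives $|\mathbf u^\star|^2=32\varepsilon^2$. The map $\omega\mapsto\bar x(\omega)$ has a circuit of depth $O(\log S)$ and size $\nu^{O(1)}$.

(c) One fixed entry of the first optimal input is $0$ if $\beta(\omega)=0$, and at least $3\varepsilon$ if $\beta(\omega)=1$.

*Proof.* The first step is to build a chain for the whole circuit. Label its nodes by elements of $\{0,1\}^m$. Initially, the input nodes hold $\omega$ and all other labels hold zero. In one layer, every gate is recomputed from the current values, while inputs and unused labels keep theirs. After $D$ layers all values are correct. In one further layer, every label copies the output.

Let $f_0,\dots,f_{D+1}$ be the corresponding multilinear polynomials. The last one is the constant $\beta(\omega)$. Lemma 3.6 and composition give
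$$[f_0]^{\otimes L}\Rightarrow_\theta[f_{D+1}]^{\otimes L},\qquad\theta\ge1-(D+1)2^{-L}\ge\tfrac34 .$$
The Gram function of $[f_{D+1}]^{\otimes L}$ is one when the outputs agree and zero otherwise. We therefore have steps $X_0\to X_1\to\dots\to X_N$, with data $(E_t,F_t,c_t)$ for $0\le t<N$, such that
$$X_0=[f_0]^{\otimes L},\qquad X_N=\big(\sqrt\theta\,\beta,\ \sqrt\theta\,(1-\beta),\ \sqrt{1-\theta}\big),\qquad N=O(Dm^3).$$
By inserting identity steps, we may assume that $E_0=F_0=I$ and that $N$ is a power of four.

The second step is to define the MPC problem. Form the direct sum of the spaces containing $X_0,\dots,X_N$, and regard $X_t$ as a vector supported in block $t$. Do the same for $c_0,\dots,c_{N-1}$. Let $E$ map block $t$ to block $t$ by $E_t$, and let $F$ map block $t$ to block $t+1$ by $F_t$. Then
$$Ec_t=X_t,\qquad Fc_t=X_{t+1},\qquad E^TE\le F^TF,\qquad\|E\|,\|F\|\le q^2 .$$
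Let $\Pi$ extract the three-dimensional block $N$.

The system has input $u=(p,v)$ and state $x=(w,y^1,\dots,y^N)$, where $v,y^i\in\mathbb R^3$. Its dynamics are pure delays:
$$w_{t+1}=p_t,\qquad y^1_{t+1}=v_t,\qquad y^{i+1}_{t+1}=y^i_t\quad(1\le i<N).$$
In particular, $y^N_N=v_0$. With initial state $w_0=X_0(\omega)$ and $y_0^i=0$, consider
$$\min\ \tfrac12\sum_{t=0}^{N-1}|u_t|^2\quad\text{s.t.}\quad F^Tp_t\ge E^Tw_t\ \ (0\le t<N),\qquad N^{-1/2}y^N_N\ge\Pi w_N . \tag{4}$$

The third step is to solve (4). We claim that its solution and a multiplier are
$$p_t=X_{t+1},\qquad v_0=\sqrt N\,\Pi X_N,\qquad v_1=\dots=v_{N-1}=0,$$
$$\lambda_t=(2N-t)\,c_t\quad(t<N),\qquad\lambda_N=N\,\Pi X_N .$$
The multipliers are nonnegative, and the terminal constraint holds with equality. The slack at stage $t$ is $(F^TF-E^TE)c_t\ge0$. Its inner product with $c_t$ is $|X_{t+1}|^2-|X_t|^2=0$, so complementarity holds.

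For stationarity, we have $N^{-1/2}\lambda_N=v_0$ and
$$F\lambda_t-E\lambda_{t+1}=(2N-t)X_{t+1}-(2N-t-1)X_{t+1}=p_t\qquad(t<N-1),$$
$$F\lambda_{N-1}-\Pi^T\lambda_N=(N+1)X_N-NX_N=p_{N-1}.$$
The inputs $v_1,\dots,v_{N-1}$ occur in no constraint. This proves the claim, and shows that $|\mathbf u^\star|^2=2N$ and $|\lambda|\le4N^{3/2}$.

The last step is scaling. After elimination of the states, the constraint matrix of (4) is the difference of the two maps
$$\mathbf u\mapsto(F^Tp_0,\dots,F^Tp_{N-1},N^{-1/2}v_0),\qquad\mathbf u\mapsto(0,E^Tp_0,\dots,E^Tp_{N-2},\Pi p_{N-1}).$$
Each has norm at most $q^2$. Dividing the constraints by $2q^2$ gives Problem 2.1 with $d=0$, $\|M\|\le1$ and a multiplier of norm at most $s=8q^2N^{3/2}$.

Let $\bar x(\omega)$ be the above initial state divided by $s$. The solution and the multiplier scale in the same way, so $\bar x(\omega)$ is admissible. Put
$$\varepsilon=\frac{\sqrt N}{4s}=\frac1{32q^2N}.$$
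Then $|\mathbf u^\star|^2=32\varepsilon^2$, and the first entry of $v_0$ equals $4\sqrt\theta\,\beta(\omega)\varepsilon$. This proves (c). Also, $1/\varepsilon=O(Dm^7)$ and all dimensions are at most $N^2q^{O(Lm)}$. We can therefore take $\nu=q^{O(Lm)}$ with $\nu\ge S$, which proves (a).

Each entry of $\bar x(\omega)$ is either zero or $q^{-Lm/2}/s$, a power of two with $O(\log\nu)$ bits. Which case occurs is decided by $L$ equations $f_0(r)=\sigma$ with fixed $r$ and $\sigma$. Since $\mathbb K$ has characteristic two, every bit of $f_0(r)$ is a parity of bits of $\omega$. Each entry is thus computed in depth $O(\log S)$, which completes (b). ∎

*Remark 3.8.* In this problem, $M\bar x$ consists of zeros and entries of $\bar x$ divided by $2q^2$. The entry of $C^T\lambda$ named in (c) is a single entry of $\lambda$ divided by $2q^2\sqrt N$. Both operations are binary shifts.

## 4. THE LIMITS OF PRE-CONDITIONING

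We now determine what any form of off-line computation can achieve. The two theorems of this section are unconditional.

**Theorem 4.1.** For $0<\alpha\le1$, the following statements are equivalent.

(i) Every instance of Problem 2.1 has, for all $\varepsilon$ and $\nu$ as in Definition 2.2, an $\varepsilon$-solver of size $2^{\operatorname{polylog}\nu}$ and depth $\varepsilon^{-\alpha}\operatorname{polylog}\nu$.

(ii) The same holds for first-input $\varepsilon$-solvers of time-invariant MPC problems of this form.

(iii) Every single-output circuit of size $S\ge4$ and depth $D\ge1$ has an equivalent circuit of size $2^{\operatorname{polylog}S}$ and depth $D^\alpha\operatorname{polylog}S$.

*Proof.* Clearly (i) implies (ii).

Assume (ii), and apply Theorem 3.7 to a given circuit. Compute $\bar x(\omega)$, run the first-input solver, and test whether the entry in (c) is at least $2\varepsilon$. The result is $\beta(\omega)$. Since $\log\nu\le\operatorname{polylog}S$ and $\varepsilon^{-\alpha}\le D^\alpha\operatorname{polylog}S$, this proves (iii).

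Assume (iii). Applying it to each output bit of the solver in Lemma 2.4 gives (i). ∎

**Theorem 4.2.** Suppose that the statements of Theorem 4.1 hold for some $\alpha<1$.

(a) They hold for every exponent in $(0,1]$. Moreover, for every $\delta>0$, every problem in P has circuits of quasi-polynomial size and depth $O(n^\delta)$ on inputs of length $n$.

(b) If the solvers in (ii) for the given $\alpha$ have size $\nu^{O(1)}$, then every problem in P has circuits of depth $(\log n)^{O(\log\log n)}$.

*Proof.* (a) Apply (iii) $r$ times, where $r$ is constant. The size remains quasi-polynomial and the depth becomes $D^{\alpha^r}\operatorname{polylog}S$. This proves the first claim. A problem in P has circuits with $S,D=O(n^a)$ for some $a$, and it suffices to choose $r$ with $a\alpha^r<\delta$.

(b) By Theorem 3.7(a), one round of the construction in Theorem 4.1 now gives size and depth bounds with
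$$\log S'\le\gamma\log(2D)\log S\log\log S,\qquad D'\le D^\alpha(\log S)^\gamma,$$
for a constant $\gamma\ge1$. Start from a circuit of polynomial size, and repeat as long as $D^{(1-\alpha)/2}\ge(\log S)^\gamma$. In each such round $D'\le D^{(1+\alpha)/2}$, so there are $O(\log\log n)$ rounds.

The quantity $z=\log\log S$ increases by at most $\log z+O(\log\log n)$ per round. By induction it remains $O((\log\log n)^2)$. When the process stops,
$$D<(\log S)^{2\gamma/(1-\alpha)}=(\log n)^{O(\log\log n)}.\qquad∎$$

By Lemma 2.4 and part (a), the infimum of the attainable exponents is either one or zero. The following assumption, which says that some efficient computation is inherently sequential, excludes zero.

**Assumption 4.3.** There are a problem in P and a $\delta>0$ such that the problem has no circuits of quasi-polynomial size and depth $O(n^\delta)$.

This assumption is unproved, and is a strong form of the conjecture P $\ne$ NC. Similar assumptions underlie time-lock puzzles in cryptography, see Bitansky et al. [2016].

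**Corollary 4.4.** Under Assumption 4.3, no family of circuits of quasi-polynomial size achieves either of the following on all instances of Problem 2.1, whatever is computed off-line:

(a) error $\varepsilon$ in the first input, in depth $\varepsilon^{-\alpha}\operatorname{polylog}\nu$ with a fixed $\alpha<1$;

(b) a vector $\lambda\ge0$ with dual gap at most $\eta$, in depth $\eta^{-\gamma}\operatorname{polylog}(\nu/\eta)$ with a fixed $\gamma<1/2$.

*Proof.* Part (a) follows from Theorems 4.1 and 4.2. For (b), take the problem of Theorem 3.7 and $\eta=\varepsilon^2/2$. By (1) and Remark 3.8, one comparison recovers $\beta(\omega)$ from $\lambda$. This gives statement (iii) with an exponent below one, and Theorem 4.2 applies. ∎

In terms of iterations, suppose a method of quasi-polynomial size performs $k$ rounds of polylogarithmic depth. Under Assumption 4.3, it cannot guarantee a primal error $k^{-1-\delta}\operatorname{polylog}\nu$ or a dual gap $k^{-2-\delta}\operatorname{polylog}\nu$ for any $\delta>0$. This includes methods that first scale, lift or reshape the constraints. It also applies to solvers for larger classes, such as those with second-order cone constraints.

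*Remark 4.5.* Randomization does not help. If a solver succeeds with probability $2/3$, take the majority of $O(n)$ independent runs of the test in Theorem 4.1. Its error probability is below $2^{-n}$, so one choice of the random bits works for all $\omega$.

*Remark 4.6.* An unconditional proof of Corollary 4.4 would imply P $\ne$ NC. Indeed, if P $=$ NC, then circuit evaluation has polylogarithmic depth, and statement (iii) holds for every $\alpha$.

## 5. EXAMPLE: BOUND CONSTRAINTS

MPC with input bounds only leads to quadratic programs such as
$$J^\star=\min_{\lambda\ge0}J(\lambda),\qquad J(\lambda)=\tfrac12\lambda^TQ\lambda-g^T\lambda, \tag{5}$$
where $Q\succ0$ is known off-line and $g$ arrives on-line. If $Q$ has condition number at most $\kappa$, the fast gradient method reduces the optimality gap by any fixed factor in $O(\sqrt\kappa)$ iterations (Nesterov [2004]). Without the bounds, a single multiplication by the pre-computed matrix $Q^{-1}$ would solve the problem. Below, $\nu$ bounds $\kappa$, the dimension and the word length of $g$.

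**Corollary 5.1.** Let Assumption 4.3 hold and let $\gamma<1/2$. It is not possible to give, for every $Q\succ0$, a circuit of size $2^{\operatorname{polylog}\nu}$ and depth $\kappa^\gamma\operatorname{polylog}\nu$ that maps $g$ to a vector $\lambda\ge0$ with
$$J(\lambda)-J^\star\le\tfrac1{64}\big(J(0)-J^\star\big).$$

*Proof.* Take the problem of Theorem 3.7, and set $\mu=\varepsilon^2/2$, $Q=CC^T+\mu I$ and $g=M\bar x(\omega)$. We can take $\kappa=3/\varepsilon^2$, and $J=\Phi+\frac\mu2|\cdot|^2$. Since $|\lambda^\star|\le1$,
$$-16\varepsilon^2=\Phi(\lambda^\star)\le J^\star\le\Phi(\lambda^\star)+\varepsilon^2/4 .$$
A vector $\lambda$ as in the statement has $J(\lambda)\le J^\star+\varepsilon^2/4$, and hence $\Phi(\lambda)-\Phi(\lambda^\star)\le\varepsilon^2/2$. By (1) and Remark 3.8, it reveals $\beta(\omega)$. The total depth is $D^{2\gamma}\operatorname{polylog}S$, so statement (iii) of Theorem 4.1 holds with an exponent below one. By Theorem 4.2, this contradicts Assumption 4.3. ∎

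## 6. CONCLUSION

Solving polytopic MPC problems to normalized accuracy $\varepsilon$ was shown to be as hard as evaluating arbitrary circuits of depth $1/\varepsilon$, up to polylogarithmic factors in depth and a quasi-polynomial change in size. Under Assumption 4.3, the exponents of FAMA and of the fast gradient method are therefore optimal among all solvers of quasi-polynomial size whose parallel time depends polylogarithmically on the dimension.

These are worst-case statements about latency. They leave room for large gains from pre-conditioning on particular plants, and for methods such as interior-point algorithms, whose iteration bounds grow polynomially with the dimension. Whether the reduction can be carried out in polynomial dimension remains open.
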